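\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,times}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[square,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\CD}{\mathrm{CD}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Detecting Correlations with Few Qubits and Multiple Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{DS18} showed that finding one weak correlation of strength $\rho$ among $k$ candidates, with $\ell$ passes over $t$ samples and $s$ bits of memory, requires $s\ell\tau=\tilde\Omega(k)$, where $\tau=t\rho^2$. We study how far this three-way trade-off extends to quantum memory, with the data remaining classical. We give an algorithm with $s\ell^2\tau^{3/2}=\tilde O(k)$, and prove that every quantum algorithm satisfies $s\ell^2\tau^{3/2}\min\{\ell,\tau\}^{1/2}=\tilde\Omega(k)$. The two bounds match for any polylogarithmic number of passes, and also at the statistically optimal sample size. In between, they determine the sample complexity up to a factor of $\tilde O(\ell^{1/3})$. Both apply to binary vectors and to Gaussians. The main ingredient is a multi-pass lower bound technique, which combines information bounds for blocks of the stream at many scales with the loss of coherence caused by sampling noise.
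\end{abstract}

\section{Introduction}

An estimation algorithm that cannot store all the relevant statistics has two ways to compensate. It can collect more data, or it can return to data it has already seen. For a few natural problems, the rate at which samples and passes substitute for memory is known. This paper asks what happens to that rate when the memory is quantum.

We consider the detection of correlations. We observe i.i.d.\ samples $x_1,\dots,x_t$ of a $d$-dimensional vector in which one pair of coordinates has correlation $\rho$, and we must find that pair among the $k=\binom d2$ candidates. It is convenient to measure the sample size by
\[
\tau=t\rho^2,
\]
since testing a single candidate takes about $1/\rho^2$ samples. With $s$ bits one can test about $s$ candidates at a time, so $\ell$ passes suffice once $s\ell\tau$ is about $k$. \citet{DS18} proved that for polynomially small $\rho$ nothing better is possible:
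\begin{equation}\label{eq:classical}
s\,\ell\,\tau=\tilde\Omega(k).
\end{equation}
In particular, reading a sample again is worth as much as reading a fresh one.

With $s$ qubits the two resources behave differently. An algorithm can test candidates in superposition during one pass, and erase its counters during the next. Grover search then succeeds with $\tau=\tilde O(1)$ and $s\ell^2=\tilde O(k)$, as in \citet{BCW98}. Fresh samples cannot be used for erasing, because their noise is different. One would like to know what a longer stream adds to a given number of passes. In particular, can a few extra passes cancel the noise, and so make the gain in $\tau$ quadratic as well?

We show that they cannot. Our contributions are as follows.
\begin{itemize}[leftmargin=*]
\item We prove that every quantum algorithm, with any number of passes, satisfies
\[
s\,\ell^2\,\tau^{3/2}\min\{\ell,\tau\}^{1/2}=\tilde\Omega(k).
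\]
This holds for every family of $k$ pairwise uncorrelated distributions in the sense of Dagan and Shamir, whenever $\rho\le 1/(50\sqrt k\ln k)$. It covers binary correlations of any order, and extends to Gaussians.
\item We construct an algorithm with $s\,\ell^2\,\tau^{3/2}=\tilde O(k)$. It obtains the full quadratic gain in the number of passes together with a superlinear gain in the number of samples. So \eqref{eq:classical} fails for quantum memory in both parameters.
\item Consequently, with polylogarithmic memory, the total number $t\ell$ of data points processed to find a correlated pair is $\tilde\Theta(d^{4/3}/\rho^2)$ for any polylogarithmic number of passes, and $\tilde\Theta(d/\rho^2)$ when the number of passes is unrestricted. Classically it is $\tilde\Theta(d^2/\rho^2)$ in both cases.
\end{itemize}
We do not close the factor $\min\{\ell,\tau\}^{1/2}$ between the two bounds. It matters only when $\ell$ and $\tau$ are both large.

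\subsection*{Related Work}

The problem and the class of distributions are those of \citet{DS18}, who built on \citet{Sha14} and \citet{BGMNW16}. Recent classical trade-offs for other detection problems appear in \citet{GHPS26}. Three lines of quantum work bear on our setting.
\begin{itemize}[leftmargin=*]
\item \emph{Lower bounds for learning with quantum memory.} \citet{LRZ23} and \citet{HMVW26} extend the quadratic memory bound for parity learning to hybrid and to fully quantum memory, respectively. These results concern one pass, and show that the classical bound survives.
\item \emph{Quantum advantage on random streams.} \citet{BDJ26} and \citet{Vor26} give exponential savings in space for other problems on randomly ordered streams. \citet{ZZN26} simulate $Q$ quantum queries from classical samples, at a cost proportional to $Q^2$. That overhead cancels a Grover speed-up.
\item \emph{Search with noise.} \citet{RS08} and \citet{Ros23} rule out a speed-up for oracles that fail or decohere at a constant rate. Their bounds do not apply here, since our algorithm sees each noisy sample in full and may respond with any operation.
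\end{itemize}

The work closest to our lower bound concerns two-party quantum protocols for set disjointness on $k$ elements with $r$ rounds. \citet{JRS03} proved a bound of $\Omega(k/r^2)$, \citet{BGKMT15} improved it to $\tilde\Omega(k/r)$, and \citet{YZ26} removed the logarithms by a variational argument. From Jain et al.\ we take the idea that a party which has revealed little about its input can imitate a change of that input locally. Applying this idea to each part of the stream separately gives $s\ell^2\tau^2=\tilde\Omega(k)$. That is the easier half of our theorem, and is a multi-party counterpart of the disjointness bounds. The exponent $3/2$ requires a further argument, because it depends on the data being noisy under both hypotheses. Sources of the other tools are credited where they are used.

Section~\ref{sec:prelim} defines the model, Section~\ref{sec:main} states the results, and Section~\ref{sec:ideas} explains the ideas behind them. Appendix~\ref{sec:proofs} contains the proofs.

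\section{Preliminaries}\label{sec:prelim}

We write $[k]=\{1,\dots,k\}$, and $\mu^n$ for the law of $n$ independent samples from $\mu$. The letter $C$ denotes a sufficiently large numerical constant, whose value may change between statements. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\ln(k/\rho)$. Throughout, $\tau=t\rho^2$.

\subsection{Algorithms with limited quantum memory}

\begin{definition}
A \emph{quantum $(t,s,\ell)$-algorithm} has a memory of $s$ qubits, initially in a fixed state, and reads the same samples $x_1,\dots,x_t$ in order $\ell$ times. On reading $x_j$ in pass $r$, it applies to the memory an arbitrary quantum channel determined by $(r,j,x_j)$. It obtains its output by a final measurement. The channels and the measurement may also depend on a common random string independent of the data. The algorithm \emph{identifies} $\mu\in\{\mu_1,\dots,\mu_k\}$ if, for each $i$, it outputs $i$ with probability at least $2/3$ on data drawn from $\mu_i^t$.
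\end{definition}

As in the classical model of \citet{DS18} and the quantum model of \citet{HMVW26}, only the memory carried from one sample to the next is counted. Computation within a step is unrestricted.

\subsection{Centered families of distributions}

\begin{definition}[\citealp{DS18}]
The family $\{\mu_1,\dots,\mu_k\}$ is $\CD(\rho)$, centered around $\mu_0$, if $d\mu_i/d\mu_0=1+\rho B_i$ with $|B_i|\le1$. It is \emph{pairwise uncorrelated} if also $\E_{\mu_0}[B_iB_{i'}]=0$ for all $i\ne i'$.
\end{definition}

\section{Main results}\label{sec:main}

We first state a general lower bound and a general algorithm, and then specialize them to binary vectors and to Gaussians.

\subsection{Two General Theorems}

\begin{theorem}\label{thm:lower}
Let $\{\mu_1,\dots,\mu_k\}$ be a pairwise uncorrelated $\CD(\rho)$ family, with $k\ge C$ and $0<\rho\le1/(50\sqrt k\ln k)$. Every quantum $(t,s,\ell)$-algorithm identifying $\mu\in\{\mu_1,\dots,\mu_k\}$ satisfies
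\[
s\,\ell^2\,\tau^{3/2}\min\{\ell,\tau\}^{1/2}\ \ge\ \frac{k}{C\ln^2k}.
\]
\end{theorem}

The proof is in Subsection~\ref{sec:pr-lower}, and its core is Lemma~\ref{lem:main}. The algorithm needs only a separate statistic for each candidate. It assumes no independence between these statistics.

\begin{theorem}\label{thm:upper}
Let $k\ge2$, and let $f_1,\dots,f_k$ be $\{-1,1\}$-valued functions such that $\E_{\mu_i}f_i=\rho>0$, and $\E_{\mu_i}f_{i'}=0$ for $i'\neq i$. Put $\Lambda=\ln(kt\ell)$. If $\tau\ge C\Lambda$, then there is a quantum $(t,s,\ell)$-algorithm identifying $\mu\in\{\mu_1,\dots,\mu_k\}$ with
\[
s\le C\left(\Lambda^2+\frac{k\,\Lambda^{5/2}}{\ell^2\,\tau^{3/2}}\right).
\]
\end{theorem}

The proof is in Subsection~\ref{sec:pr-upper}.

\begin{remark}[Detection]\label{rem:detect}
The proof of Theorem~\ref{thm:lower} uses only that the output distributions under $\mu_i$ and $\mu_0$ have total variation distance at least $1/4$, on average over $i$. So the bound also applies to deciding whether any correlation is present.
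\end{remark}

\subsection{Binary Vectors}

Let $\cU$ be a collection of $k$ nonempty subsets of $[d]$. For $I\in\cU$, let $f_I(x)=\prod_{a\in I}x_a$, and define $\mu_{I,\rho}(x)=2^{-d}(1+\rho f_I(x))$ on $\{-1,1\}^d$. The functions $f_I$ have mean zero and are orthonormal under the uniform distribution, so both theorems apply. Solving for $\tau$ gives the following.

\begin{theorem}\label{thm:binary}
Let $k\ge C$, $0<\rho\le1/(50\sqrt k\ln k)$, $s\ge C\ln^2(k/\rho)$ and $\ell\le\sqrt{k/s}$. The least $t$ for which a quantum $(t,s,\ell)$-algorithm identifies $\mu\in\{\mu_{I,\rho}:I\in\cU\}$ satisfies
\begin{equation}\label{eq:both}
\tilde\Omega\left(\max\left\{\Big(\frac{k}{s\ell^{5/2}}\Big)^{2/3},\Big(\frac{k}{s\ell^{2}}\Big)^{1/2}\right\}\right)
\ \le\ t\rho^2\ \le\
\tilde O\left(\Big(\frac{k}{s\ell^{2}}\Big)^{2/3}\right).
\end{equation}
\end{theorem}

Three tight statements follow. For polylogarithmic $\ell$, the sample complexity is $\tilde\Theta((k/s)^{2/3}/\rho^2)$. The number of passes needed to reach sample size $\tilde O(1/\rho^2)$ is $\tilde\Theta(\sqrt{k/s})$. The minimum of $t\ell$ over all $\ell$ is $\tilde\Theta(\sqrt{k/s}/\rho^2)$. In general, the two sides of \eqref{eq:both} differ by a factor of $\tilde O(\min\{\ell^{1/3},(k/s)^{1/12}\})$.

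The saving over classical memory can be exponential. Take pairwise correlations, $\rho=d^{-7}$ and a constant number of passes. With $\tilde O(d^{4/3}/\rho^2)$ samples, $O(\ln^2d)$ qubits suffice, while \eqref{eq:classical} requires $\tilde\Omega(d^{2/3})$ bits.

\begin{remark}[The range of $\rho$]
For general families, the condition on $\rho$ in Theorem~\ref{thm:lower} is necessary up to logarithms. If $\cU$ contains all $k=2^d-1$ nonempty sets, one can store $O(d/\rho^2)$ samples in $O(\ln^2k/\rho^2)$ bits and then find $I$.
\end{remark}

\subsection{Gaussian Distribution}

For a pair $I\subseteq[d]$, let $\eta_{I,\sigma}$ be the centered Gaussian distribution on $\mathbb R^d$ with unit variances, covariance $\sigma$ on the pair $I$, and all other covariances zero.

\begin{theorem}\label{thm:gauss}
Let $d\ge C$, $k=\binom d2$, $0<\sigma\le1/(Cd\ln^2d)$, $s\ge C\ln^2(k/\sigma)$ and $\ell\le\sqrt{k/s}$. Then \eqref{eq:both}, with $\sigma$ in place of $\rho$, holds for identifying $\eta\in\{\eta_{I,\sigma}:|I|=2\}$.
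\end{theorem}

This follows from the general theorems by a coordinate-wise reduction, given in Subsection~\ref{sec:pr-gauss}.

\section{Proof Ideas}\label{sec:ideas}

Logarithmic factors are ignored in this section.

\paragraph{The algorithm.}
A long real vector $v$ can be held as a coherent state in about $1+\|v\|^2$ qubits \citep{AL14}. One can add a known vector to $v$, and permute or delete entries. A measurement reveals any group of entries whose norm is a large constant.

We give each candidate $i$ an array of width about $\sqrt t$. Each sample $x$ adds a flat vector of norm $1/(\ell t\rho)$, with sign $f_i(x)$, and then shifts the array by $f_i(x)-\rho$. Entries pushed off the array are deleted. For the true candidate, the shifts have no drift. Reversing their direction in every pass keeps their total within $\sqrt t$, so nothing is deleted and the norm grows to a constant. For a false candidate, the drift empties the array every $\sqrt t/\rho$ samples. Its squared norm therefore stays below $(\sqrt t/\rho)/(\ell t\rho)^2=1/(\ell^2\tau^{3/2})$.

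\paragraph{The lower bound.}
We first reduce to a stream of $m\approx\tau$ rows of $k$ independent bits, in which one column has constant bias. This is the hide-and-seek problem of \citet{Sha14}. Put $\delta=s/k$. Consider the purified run of the algorithm on unbiased data. After each pass, we try to convert it to the run in which column $i$ is biased, without touching the memory. Before the first pass this can be done exactly. If the converted state changes little in each pass, then the final memory cannot tell the two runs apart.

\begin{itemize}[leftmargin=*]
\item Converting each row separately introduces an error vector of norm $\sqrt\delta$ per row and pass. Adding these norms gives $\ell m\sqrt\delta\gtrsim1$.
\item The memory enters and leaves a block of $w$ consecutive rows only once per pass. So if the block is converted as a whole, the new error is only $\sqrt{w\delta}$ to first order, instead of $w\sqrt\delta$. We realize this saving by adding a correction for every dyadic interval in the block.
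\item The overlap between the converted states before and after a pass is then expressed through a product of $O(m)$ contractions. Each of them can move a vector only by also shrinking it. For the rows, this is because the biased bits are still random. The corrections are chosen to have the same property. The total shrinkage is bounded, and summation by parts turns this into a bound on all higher-order terms.
\end{itemize}

The result is a change of at most $(m/w)\sqrt{w\delta}+\sqrt{mw\ell\delta}$ per pass, and we take $w\approx\sqrt{m/\ell}$. The factor $\ell$ in the second term accounts for information leaked during earlier passes. It is the source of the gap between our bounds.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof Preliminaries}

A \emph{contraction} is an operator of norm at most $1$. We write $d_{\rm tr}$ for trace distance, which bounds the total variation distance between the outcomes of any measurement. We write $S$ for von Neumann entropy in nats. The Holevo information of two states is
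\[
\chi(\alpha,\alpha')=S\big(\tfrac{\alpha+\alpha'}2\big)-\tfrac12S(\alpha)-\tfrac12S(\alpha').
\]
If $M$ consists of $s$ qubits, then the conditional entropy $S(M|R)=S(RM)-S(R)$ lies in $[-s,s]$.

We also use the matrix Chernoff bound in the following form.

\begin{proposition}[{\citealp[Theorem 1.1]{Tro12}}]\label{prop:chernoff}
Let $Q_1,\dots,Q_n$ be independent positive semidefinite $k\times k$ matrices with $\|Q_j\|\le R$ and $\|\sum_j\E Q_j\|\le a$. For $u\ge a$,
$\Pr[\|\sum_jQ_j\|\ge u]\le k(ea/u)^{u/R}$.
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pr-lower}

Let $\nu_0$ be uniform on $\{-1,1\}^k$, and let $\nu_i(y)=(1+y_i/2)\nu_0(y)$. We call a sample from one of these distributions a \emph{row}. The first lemma is the lower bound for rows, and the second transfers it to other families.

\begin{lemma}\label{lem:main}
Let $\omega_i$ be the final memory state of a quantum $(m,s,\ell)$-algorithm on data from $\nu_i^m$, for a fixed value of its random string. Then
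\[
\frac1k\sum_{i=1}^kd_{\rm tr}(\omega_i,\omega_0)\le C\sqrt{\frac sk}\ \ell\,m^{3/4}\min\{\ell,m\}^{1/4}.
\]
\end{lemma}

\begin{lemma}\label{lem:reduce}
Under the assumptions of Theorem~\ref{thm:lower}, let $n=\lfloor1/(2000\rho^2\ln k)\rfloor$. There is a randomized map from one row to $n$ samples which, for every $i\in\{0,\dots,k\}$, sends $\nu_i$ to a distribution within total variation distance $C/k$ of $\mu_i^n$.
\end{lemma}

We deduce the theorem. Let $p_i$ be the output distribution of the algorithm under $\mu_i$. Since $\sum_{i\in[k]}(p_i(i)-p_0(i))\ge2k/3-1$, the average of $d_{TV}(p_i,p_0)$ is at least $1/4$. Pinsker's inequality gives $d_{TV}(\mu_i^t,\mu_0^t)\le\sqrt{\tau/2}$, so $\tau\ge1/8$. Hence $m=\lceil t/n\rceil$ is at most $C\tau\ln k$, and it suffices to show
\begin{equation}\label{eq:goal}
s\,\ell^2m^{3/2}\min\{\ell,m\}^{1/2}\ge k/C .
\end{equation}
This is immediate if $m>k^{2/3}$. Otherwise, expand each of $m$ rows by Lemma~\ref{lem:reduce}, and feed the first $t$ resulting samples to the algorithm. The randomness for the expansions is part of the common random string, so a row yields the same samples in every pass. We obtain a quantum $(m,s,\ell)$-algorithm whose outputs under $\nu_i$ and $\nu_0$ are at average distance at least $1/4-2Cm/k\ge1/5$. By convexity, this also holds for some fixed random string. Lemma~\ref{lem:main} now gives \eqref{eq:goal}. \qed

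\subsubsection{Proof of Lemma~\ref{lem:main}}

We use two auxiliary lemmas, proved in the next two subsections. The first provides an observable that distinguishes two states, and that changes little when an uninformative subsystem is removed.

\begin{lemma}\label{lem:decoder}
One can assign a Hermitian contraction $X(\alpha,\alpha')$ to every pair of states on a finite-dimensional space, so that:
\begin{enumerate}[label=(\roman*)]
\item $X(\alpha',\alpha)=-X(\alpha,\alpha')$, and $X(U\alpha U^*,U\alpha'U^*)=UX(\alpha,\alpha')U^*$ for every unitary $U$.
\item If $\alpha$ and $\alpha'$ have orthogonal supports, then $X(\alpha,\alpha')$ is the identity on the support of $\alpha$.
\item Let $\alpha,\alpha'$ be states on $AB$. Write $X_{AB},\chi_{AB}$ for the values of $X,\chi$ on this pair, and $X_A,\chi_A$ for their values on the marginals. Then
$\tr[\alpha\,(X_{AB}-X_A\otimes I)^2]\le50(\chi_{AB}-\chi_A)$.
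\end{enumerate}
\end{lemma}

The second concerns contractions that cannot move a vector without shrinking it.

\begin{lemma}\label{lem:product}
Let $\psi$ be a unit vector, let $A_1,\dots,A_N$ be contractions, and put $D_n(\phi)=(\|\phi\|^2-\|A_n\phi\|^2)^{1/2}$. Suppose there are vectors $\beta_n$ with $\re\ip{\beta_n}{\psi}=0$, and numbers $\eta_n\ge0$, such that for every $\phi$,
\begin{equation}\label{eq:hyp}
\|\phi-A_n\phi\|\le3D_n(\phi),\qquad
\big|\ip{\psi}{\phi-A_n\phi}-\ip{\beta_n}{\phi}\big|\le\eta_nD_n(\phi).
\end{equation}
Partition $[N]$ into groups of consecutive indices, and let $\zeta_n$ be the sum of $\beta_{n'}$ over the indices $n'\le n$ in the group of $n$. Then
\[
\big(2-2\re\ip{\psi}{A_N\cdots A_1\psi}\big)^{1/2}
\le2\sum_{n\text{ last in its group}}\|\zeta_n\|+8\Big(\sum_n\|\zeta_n\|^2\Big)^{1/2}+2\Big(\sum_n\eta_n^2\Big)^{1/2}.
\]
\end{lemma}

\paragraph{Step 1: Purification.}
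Let $M$ be the memory. Give row $j$ a register $R_j$, consisting of $k$ input qubits and an environment for each of the $\ell$ steps that read this row. Let $Z_{j,i}$ be the Pauli $Z$ operator on the $i$th input qubit of $R_j$. By Stinespring's theorem, a step that reads row $j$ can be realized as a unitary on $R_jM$ controlled by the input qubits. So every step commutes with every $Z_{j,i}$.

Let $\psi$ be the initial pure state, with all input qubits in the uniform superposition. Starting from $\psi$ runs the algorithm on $\nu_0^m$. Starting from
\[
\psi_i=\prod_{j=1}^m\sqrt{1+Z_{j,i}/2}\ \psi
\]
runs it on $\nu_i^m$.

We pull operators back to time zero: if $U$ is the product of the steps made so far, an operator $O$ on the current state is represented by $U^*OU$. For an interval $J\subseteq[m]$, let $R_J$ be the union of its registers. Let $\cA_J^r$ be the algebra representing the operators on $R_J$ after $r$ passes. It contains $Z_{j,i}$ for all $j\in J$. If $J$ lies entirely to the left of $J'$, then
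\begin{equation}\label{eq:commute}
\cA_J^r\text{ commutes with }\cA_{J'}^r\text{ and, for }r\ge1,\text{ with }\cA_{J'}^{r-1}.
\end{equation}
For the second assertion, note that a register is untouched by the steps that read other rows. So both algebras represent disjoint registers at the moment in pass $r$ just after $J$ is read.

Suppose we have contractions $K^r\in\cA_{[m]}^r$, for $0\le r\le\ell$, with $K^0\psi=\psi_i$. Let $\Pi$ represent a projection on the final memory. It commutes with $K^\ell$, so $\|\Pi K^\ell\psi\|\le\|\Pi\psi\|$. Therefore $\|\Pi\psi_i\|^2-\|\Pi\psi\|^2\le2\|\psi_i-K^\ell\psi\|$. Maximizing over $\Pi$,
\begin{equation}\label{eq:hybrid}
d_{\rm tr}(\omega_i,\omega_0)\le2\sum_{r=1}^\ell\|K^r\psi-K^{r-1}\psi\|.
\end{equation}

\paragraph{Step 2: Bounds for an interval.}
Fix an interval $J$. For $p\in J\times[k]$ and $0\le r\le\ell$, we construct a Hermitian contraction $X^r_{J,p}\in\cA_J^r$ that anticommutes with $Z_p$, such that
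\begin{equation}\label{eq:flow}
\sum_p\|(1-X_{J,p}^r)\psi\|^2\le100rs,\qquad
\sum_p\|(X_{J,p}^r-X_{J,p}^{r-1})\psi\|^2\le400s\quad(r\ge1).
\end{equation}
Neither bound depends on the length of $J$.

Order $J\times[k]$ arbitrarily. Let $\cD_{>p}$ dephase, in the $Z$ basis, the input qubits of $R_J$ that come after $p$. Define $\cD_{\ge p}$ similarly, and let $\cD$ dephase all of them. Consider any moment of the run started from $\psi$. Let $A$ be $R_J$, $R_JM$ or the whole system, and let $\omega_A$ be its state. Put
\[
\alpha_p^A=\cD_{>p}(\omega_A),\qquad X_p^A=X(\alpha_p^A,Z_p\alpha_p^AZ_p),\qquad h(A)=S(\cD\omega_A)-S(\omega_A).
\]
By Lemma~\ref{lem:decoder}(i), $X_p^A$ anticommutes with $Z_p$ and commutes with $Z_{p'}$ for $p'>p$. So for $A\subseteq A'$, the operator $(X_p^{A'}-X_p^A)^2$ has the same expectation in $\omega_{A'}$ as in $\alpha_p^{A'}$. Also,
\[
\chi(\alpha_p^A,Z_p\alpha_p^AZ_p)=S(\cD_{\ge p}\omega_A)-S(\cD_{>p}\omega_A),
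\]
and these terms sum to $h(A)$. Pulling the operators back to time zero, Lemma~\ref{lem:decoder}(iii) gives
\begin{equation}\label{eq:sumstable}
\sum_p\|(X_p^{A'}-X_p^A)\psi\|^2\le50\big(h(A')-h(A)\big).
\end{equation}
Moreover $0\le h(R_JM)-h(R_J)\le2s$. The lower bound follows from \eqref{eq:sumstable}, and the upper bound holds because this is a difference of two conditional entropies $S(M|R_J)$.

Let $X_{J,p}^r$ be $X_p^{R_J}$ after $r$ passes. While rows outside $J$ are read, $h(R_J)$ and the pull-back of $X_p^{R_J}$ are constant. While rows in $J$ are read, $\omega_{R_JM}$ is conjugated by unitaries that commute with all the $Z_p$. So $h(R_JM)$ is then constant, and by (i) so is the pull-back of $X_p^{R_JM}$. Applying \eqref{eq:sumstable} just before and just after $J$ is read gives the second bound in \eqref{eq:flow}, with constant $2(100+100)$. It also follows that $h(R_J)$, which starts at $|J|k\ln2$, drops by at most $2s$ per pass.

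Finally, let $A'$ be the whole system. The vectors $\prod_{p\in F}Z_p\psi$, for $F\subseteq J\times[k]$, are orthonormal. Hence $h(A')=|J|k\ln2$, and $X_p^{A'}\psi=\psi$ by (ii). Now \eqref{eq:sumstable} gives the first bound in \eqref{eq:flow}.

From here on, $i$ is uniform in $[k]$ and is omitted from the notation: $Z_j=Z_{j,i}$ and $X_{J,j}^r=X_{J,(j,i)}^r$. For a vector $v$ depending on $i$, write $\|v\|_{\rm av}=(\E_i\|v\|^2)^{1/2}$. Put $\delta=s/k$.

\paragraph{Step 3: The case $\ell\ge m$.}
Write $\sqrt{1+Z_j/2}=a_0+a_1Z_j$, where $a_0^2+a_1^2=1$. Set $K_j^r=a_0+a_1Z_jX_{\{j\},j}^r$ and $K^r=\prod_jK_j^r$. Since $Z_jX_{\{j\},j}^r$ is an anti-Hermitian contraction, $K_j^r$ is a contraction. By \eqref{eq:flow} we have $X_{\{j\},j}^0\psi=\psi$, so $K^0\psi=\psi_i$.

Replace $K_j^{r-1}$ by $K_j^r$ for $j=1,\dots,m$ in turn. By \eqref{eq:commute}, the factor being replaced commutes with the others, so we can let it act first. Thus
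\[
\|K^r\psi-K^{r-1}\psi\|_{\rm av}\le\sum_j\|(X_{\{j\},j}^r-X_{\{j\},j}^{r-1})\psi\|_{\rm av}\le20m\sqrt\delta .
\]
With \eqref{eq:hybrid}, this proves the lemma for $\ell\ge m$.

\paragraph{Step 4: A multi-scale choice of $K^r$, for $\ell<m$.}
Let $w$ be the power of two in $[2\sqrt{m/\ell},4\sqrt{m/\ell})$. Append rows that the algorithm ignores, so that $w$ divides $m$. This increases $m$ by a factor of at most $5$. Split $[m]$ into \emph{blocks} of length $w$, and halve each block repeatedly down to single rows. The resulting intervals are called \emph{dyadic}.

For single rows we round $X=X_{\{j\},j}^r$ to a projection. Viewed on $R_j$, the operator $Z_j$ exchanges the positive and negative spectral subspaces of $X$. Hence it preserves $\ker X$ and has trace zero there. So $\ker X$ splits into two orthogonal subspaces exchanged by $Z_j$. Let $P_j^r\in\cA_{\{j\}}^r$ project onto the sum of one of these and the positive subspace. Then
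\begin{equation}\label{eq:P}
Z_jP_j^r=(1-P_j^r)Z_j,\qquad \|(1-P_j^r)\psi\|\le\|(1-X_{\{j\},j}^r)\psi\|.
\end{equation}

For dyadic $J$, define an anti-Hermitian operator $\Gamma_J^r\in\cA_J^r$ and an error vector $e_J^r$ by
\[
\Gamma_{\{j\}}^r=Z_j(2P_j^r-1),\qquad
\Gamma_J^r=\sum_{j\in J}Z_jX_{J,j}^r\quad(|J|\ge2),\qquad
e_J^r=\Big(\sum_{j\in J}Z_j-\Gamma_J^r\Big)\psi .
\]
By \eqref{eq:flow}, \eqref{eq:P} and Cauchy--Schwarz, $e_J^0=0$ and
\begin{equation}\label{eq:e}
\|e_J^r\|_{\rm av}\le20\sqrt{|J|\ell\delta},\qquad
\|e_J^r-e_J^{r-1}\|_{\rm av}\le20\sqrt{|J|\delta}\quad\text{if }|J|\ge2 .
\end{equation}

For a single row, put $K_{\{j\}}^r=\sqrt{1+Z_j/2}\,P_j^r$. This is a contraction because $P_j^rZ_jP_j^r=0$. If $J$ has left half $J'$ and right half $J''$, put
\[
\Delta_J^r=\tfrac14\big(\Gamma_J^r-\Gamma_{J'}^r-\Gamma_{J''}^r\big),\qquad
K_J^r=K_{J'}^rK_{J''}^r(1-\Delta_J^r)^{-1}.
\]
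Since $\Delta_J^r$ is anti-Hermitian, $K_J^r$ is a contraction in $\cA_J^r$. Also,
\begin{equation}\label{eq:Delta}
\Delta_J^r\psi=\tfrac14\big(e_{J'}^r+e_{J''}^r-e_J^r\big).
\end{equation}
Let $K^r$ be the product of $K_W^r$ over the blocks $W$. We have $\Delta_J^0\psi=0$ and $P_j^0\psi=\psi$. By induction and \eqref{eq:commute}, $K_J^0\psi=\prod_{j\in J}\sqrt{1+Z_j/2}\,\psi$, and so $K^0\psi=\psi_i$.

\paragraph{Step 5: One pass as a product of contractions.}
Fix $r\ge1$. Since $K^r\psi$ and $K^{r-1}\psi$ have norm at most $1$,
\begin{equation}\label{eq:overlap}
\|K^r\psi-K^{r-1}\psi\|^2\le2-2\re\ip{\psi}{(K^r)^*K^{r-1}\psi}.
\end{equation}
Let $T_J=(K_J^r)^*K_J^{r-1}$. By \eqref{eq:commute}, $K_{J''}^{r-1}$ commutes with $T_{J'}$ whenever $J'$ lies to the left of $J''$. Hence $(K^r)^*K^{r-1}$ is the product of the $T_W$, with the leftmost block acting first, and
\[
T_J=(1+\Delta_J^r)^{-1}\,T_{J''}\,T_{J'}\,(1-\Delta_J^{r-1})^{-1},\qquad
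T_{\{j\}}=P_j^r(1+Z_j/2)P_j^{r-1}.
\]
Expanding the recursion gives a product $A_N\cdots A_1$ with $N\le3m$. We verify \eqref{eq:hyp} for its two kinds of factors.

\emph{A factor $A=(1-\Delta)^{-1}$ with $\Delta$ anti-Hermitian.} Here $\phi=A\phi-\Delta A\phi$, so $\|\phi\|^2=\|A\phi\|^2+\|\Delta A\phi\|^2$ and $\|\phi-A\phi\|=D(\phi)$. Also $\ip{\psi}{\phi-A\phi}=\ip{\Delta\psi}{A\phi}$. So \eqref{eq:hyp} holds with $\beta=\Delta\psi$ and $\eta=\|\Delta\psi\|$.

\emph{A factor $A=P'(1+Z/2)P$, where $P=P_j^{r-1}$, $P'=P_j^r$ and $Z=Z_j$.} Let $a=(1-P)\phi$ and $b=(1-P')P\phi$. By \eqref{eq:P},
\[
\phi-A\phi=a+b-\tfrac12Zb .
\]
Now $A$ is the average of $P'P$ and $P'(1+Z)P$. This is where we use that the biased bit is still random. The second operator is a contraction, since $\sqrt{1+Z}\,P$ and $\sqrt{1+Z}\,P'$ are. The first satisfies $\|P'P\phi\|^2=\|\phi\|^2-\|a\|^2-\|b\|^2$. By convexity,
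\[
\|a\|^2+\|b\|^2\le2D(\phi)^2 ,
\]
and so $\|\phi-A\phi\|\le\|a\|+\frac32\|b\|\le3D(\phi)$.

Next let $f=(1-P)\psi$ and $f'=(1-P')\psi$, so that $e_{\{j\}}^{r-1}=2Zf$ and $e_{\{j\}}^r=2Zf'$. Using $b=(P-P')(\phi-a)$ and $(P-P')Z\psi=Z(f-f')$, we get
\[
\ip{\psi}{\phi-A\phi}=\ip fa+\ip{f'}b+\tfrac12\ip{Z(f'-f)}{\phi-a}.
\]
So \eqref{eq:hyp} holds with $\beta=\frac14(e_{\{j\}}^r-e_{\{j\}}^{r-1})$ and $\eta=2(\|e_{\{j\}}^r\|+\|e_{\{j\}}^{r-1}\|)$.

In both cases $\beta$ is an anti-Hermitian operator applied to $\psi$, so $\re\ip\beta\psi=0$. By \eqref{eq:e} and \eqref{eq:Delta}, $\E_i\eta^2\le Cw\ell\delta$.

\paragraph{Step 6: Cancellation within a block.}
Group the factors by block. The factors of a block $W$ act in the order of a depth-first traversal of its dyadic intervals. Along this traversal, maintain a partition of $W$ into dyadic intervals $J$, each with a label $r_J\in\{r-1,r\}$. Start with $W$ itself, labeled $r-1$.
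\begin{itemize}[leftmargin=*]
\item The factor $(1-\Delta_J^{r-1})^{-1}$ splits $J$ into its halves, both labeled $r-1$.
\item The factor $T_{\{j\}}$ changes the label of $\{j\}$ to $r$.
\item The factor $(1+\Delta_J^r)^{-1}$ merges the halves of $J$, now labeled $r$, and labels $J$ by $r$.
\end{itemize}
By Step 5 and \eqref{eq:Delta}, each operation increases $\frac14\sum_Je_J^{r_J}$ by the vector $\beta$ of its factor. Therefore
\[
\zeta_n=\tfrac14\Big(\sum_Je_J^{r_J}-e_W^{r-1}\Big),
\]
where the sum is over the partition after factor $n$. That partition has at most two intervals of each length. Summing \eqref{eq:e} as a geometric series gives $\|\zeta_n\|_{\rm av}\le C\sqrt{w\ell\delta}$ for every $n$. At the last factor of the block, $\zeta_n=\frac14(e_W^r-e_W^{r-1})$, and so $\|\zeta_n\|_{\rm av}\le5\sqrt{w\delta}$.

Lemma~\ref{lem:product}, \eqref{eq:overlap} and Jensen's inequality now give
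\[
\E_i\|K^r\psi-K^{r-1}\psi\|\le C\Big(\frac mw\sqrt{w\delta}+\sqrt{mw\ell\delta}\Big)=O\big(\sqrt\delta\,m^{3/4}\ell^{1/4}\big).
\]
Substituting in \eqref{eq:hybrid} completes the proof. \qed

\begin{remark}[Communication on a ring]
The proof never uses that the environments are fresh or unentangled. So Lemma~\ref{lem:main} also holds for $m$ machines that hold one row each and pass an $s$-qubit message $\ell$ times around a ring, with $\omega_i$ the final message. The machines may have unlimited private quantum memory and prior entanglement.
\end{remark}

\subsubsection{Proof of Lemma~\ref{lem:decoder}}

We write $\chi$ as an integral of quadratic forms, as in \citet{LR99}. Representations of this kind were used for stability of the data processing inequality by \citet{CV20}.

Let $\dot\alpha=(\alpha-\alpha')/2$ and $\gamma_\lambda=(\alpha+\alpha')/2+\lambda\dot\alpha$. For $|\lambda|<1$ and $0<u<1$, let $a_{u,\lambda}$ be the solution of
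\[
u\gamma_\lambda a+(1-u)a\gamma_\lambda=\dot\alpha
\]
on the support of $\alpha+\alpha'$, extended by zero. In an eigenbasis of $\gamma_\lambda$ with eigenvalues $g_p>0$, its entries are $\dot\alpha_{pq}/(ug_p+(1-u)g_q)$. Define
\[
X(\alpha,\alpha')=\frac1{\ln3}\int_{-1/2}^{1/2}\int_0^1\frac8\pi\sqrt{u(1-u)}\ a_{u,\lambda}\,du\,d\lambda .
\]
Property (i) is immediate. If the supports are orthogonal, then $a_{u,\lambda}=1/(1+\lambda)$ on the support of $\alpha$, which gives (ii).

To see that $X$ is a Hermitian contraction, use the identity
\[
\frac8\pi\int_0^1\frac{\sqrt{u(1-u)}}{ug+(1-u)g'}\,du=\frac4{(\sqrt g+\sqrt{g'})^2}.
\]
It shows that, on the support of $\alpha+\alpha'$, the inner integral equals $\mathcal T(\dot\alpha)$, where
\[
\mathcal T(b)=4\int_0^\infty z\,e^{-z\sqrt{\gamma_\lambda}}\,b\,e^{-z\sqrt{\gamma_\lambda}}\,dz .
\]
The map $\mathcal T$ is positive, and $\mathcal T(\gamma_\lambda)=I$. We have $\gamma_\lambda+(1-\lambda)\dot\alpha=\alpha\succeq0$ and $\gamma_\lambda-(1+\lambda)\dot\alpha=\alpha'\succeq0$. Hence $-\frac1{1-\lambda}\preceq\mathcal T(\dot\alpha)\preceq\frac1{1+\lambda}$. Integrating over $\lambda$ gives $-I\preceq X\preceq I$.

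For (iii), consider the positive semidefinite form
\[
\ip ab_{u,\lambda}=\tr\big[a^*\big(u\gamma_\lambda b+(1-u)b\gamma_\lambda\big)\big],
\]
both on $A$ and on $AB$. The embedding $b\mapsto b\otimes I$ preserves it. For every $b$ on $A$,
\[
\ip{b\otimes I}{a_{u,\lambda}^{AB}}_{u,\lambda}=\tr[b^*\dot\alpha_A]=\ip b{a_{u,\lambda}^A}_{u,\lambda}.
\]
Thus $d_{u,\lambda}=a_{u,\lambda}^{AB}-a_{u,\lambda}^A\otimes I$ is orthogonal to $a_{u,\lambda}^A\otimes I$, and
\[
\|d_{u,\lambda}\|_{u,\lambda}^2=\|a_{u,\lambda}^{AB}\|_{u,\lambda}^2-\|a_{u,\lambda}^A\|_{u,\lambda}^2 .
\]
On either system,
\[
\int_0^1\|a_{u,\lambda}\|_{u,\lambda}^2\,du=\sum_{p,q}|\dot\alpha_{pq}|^2\,\frac{\ln g_p-\ln g_q}{g_p-g_q}=-\frac{d^2}{d\lambda^2}S(\gamma_\lambda),
\]
where the quotient is $1/g_p$ if $g_p=g_q$. Taylor's formula gives $\chi=-\frac12\int_{-1}^1(1-|\lambda|)\frac{d^2}{d\lambda^2}S(\gamma_\lambda)\,d\lambda$. Therefore
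\[
\chi_{AB}-\chi_A\ge\frac14\int_{-1/2}^{1/2}\int_0^1\|d_{u,\lambda}\|_{u,\lambda}^2\,du\,d\lambda .
\]
For $|\lambda|\le1/2$ we have $\alpha\preceq4\gamma_\lambda$. So, in Frobenius norm, $\|d_{u,\lambda}\sqrt\alpha\|_F\le2(1-u)^{-1/2}\|d_{u,\lambda}\|_{u,\lambda}$. By the triangle inequality and Cauchy--Schwarz,
\[
\|(X_{AB}-X_A\otimes I)\sqrt\alpha\|_F
\le\frac{16}{\pi\ln3}\int_{-1/2}^{1/2}\int_0^1\sqrt u\,\|d_{u,\lambda}\|_{u,\lambda}\,du\,d\lambda
\le\frac{16}{\pi\ln3}\sqrt{2(\chi_{AB}-\chi_A)} .
\]
Squaring gives (iii), since $512/(\pi\ln3)^2<50$. \qed

\subsubsection{Proof of Lemma~\ref{lem:product}}

Let $\phi_0=\psi$, $\phi_n=A_n\phi_{n-1}$ and $D_n=D_n(\phi_{n-1})$. Let $\varepsilon^2$ be the maximum of $2-2\re\ip\psi{\phi_n}$ over $n$, attained at $n_*$. It suffices to bound $\varepsilon$, and we may assume $\varepsilon>0$. For every $n$ we have $\|\phi_n-\psi\|\le\varepsilon$. Also,
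\[
\sum_{n\le n_*}D_n^2=1-\|\phi_{n_*}\|^2\le2(1-\|\phi_{n_*}\|)\le\varepsilon^2 .
\]
By \eqref{eq:hyp} and Cauchy--Schwarz,
\[
\frac{\varepsilon^2}2=\sum_{n\le n_*}\re\ip\psi{\phi_{n-1}-\phi_n}
\le\sum_{n\le n_*}\re\ip{\beta_n}{\phi_{n-1}}+\varepsilon\Big(\sum_n\eta_n^2\Big)^{1/2}.
\]
Consider a group $\{a,\dots,b\}$, cutting the group that contains $n_*$ at $n_*$. Summation by parts, together with $\re\ip{\zeta_b}\psi=0$, gives
\[
\sum_{n=a}^b\re\ip{\beta_n}{\phi_{n-1}}
=\re\ip{\zeta_b}{\phi_b-\psi}+\sum_{n=a}^b\re\ip{\zeta_n}{\phi_{n-1}-\phi_n}
\le\varepsilon\|\zeta_b\|+3\sum_{n=a}^b\|\zeta_n\|D_n .
\]
Sum over the groups and apply Cauchy--Schwarz again. For the cut group, use $\|\zeta_{n_*}\|\le(\sum_n\|\zeta_n\|^2)^{1/2}$. Dividing by $\varepsilon/2$ gives the claim. \qed

\subsubsection{Proof of Lemma~\ref{lem:reduce}}

We turn the row into a Gaussian vector, as in \citet{MW15}, and apply a linear map with added noise, as in \citet{BB20}. The result is used to choose between pairs of samples from $\mu_0$. For $i=0$, read $B_0=0$ and take the basis vector $\mathbf e_0$ to be zero.

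\emph{From bits to Gaussians.} Let $\varphi$ be the standard normal density, $\theta=1/(8\sqrt{\ln k})$ and $R=3\sqrt{\ln k}$. Put
\[
q(g)=2\big(e^{\theta g-\theta^2/2}-1\big)\mathbf 1\{|g-\theta/2|\le R\}.
\]
Then $|q|\le1$, since $\theta R<\ln(3/2)$. Also $\int q\varphi=0$, since the interval has the same mass under $N(0,1)$ and $N(\theta,1)$. Replace each bit $y$ of the row by an independent draw from the density $\varphi(1+yq)$. An unbiased bit becomes $N(0,1)$. A bit of mean $1/2$ yields a density equal to that of $N(\theta,1)$ on the interval. So under $\nu_i$ we obtain a vector $G$ within distance $O(k^{-2})$ of $N(\theta\mathbf e_i,I_k)$. We pay this error and assume that $G$ has exactly this law.

\emph{From Gaussians to samples.} Draw $a_1,a_1',\dots,a_n,a_n'$ independently from $\mu_0$. Define the $n\times k$ matrix $V$ by $V_{ji}=B_i(a_j)-B_i(a_j')$. Its rows are independent and have squared norm at most $4k$. Since the $B_i$ have mean zero and are pairwise uncorrelated, each row has second moment matrix at most $2I$. The assumption on $\rho$ gives $n\ge k\ln k$. By Proposition~\ref{prop:chernoff},
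\[
\Pr\big[\|V\|^2\ge16n\big]\le k(e/8)^{4n/k}\le k^{-3}.
\]
On this event, output anything. Otherwise let $H=VG/(4\sqrt n)+G'$, where $G'\sim N(0,I_n-VV^\top/(16n))$ is fresh noise. Given the pairs, the $H_j$ are independent normal variables with variance $1$ and means $\theta V_{ji}/(4\sqrt n)$. So $\operatorname{sgn}H_j$ has mean $\theta V_{ji}/\sqrt{8\pi n}+O(n^{-3/2})$.

Multiply each $\operatorname{sgn}H_j$ by an independent sign of mean $\rho\sqrt{8\pi n}/\theta$, which is at most $1$ by the choice of $n$. This gives independent signs with means $\rho V_{ji}+O(n^{-3/2})$. Output $a_j$ if the $j$th sign is positive, and $a_j'$ otherwise.

These means are bounded away from $\pm1$. So the joint law of the signs has relative entropy $O(n\cdot n^{-3})$ from that of independent signs with means exactly $\rho V_{ji}$. By Pinsker's inequality, the two laws are at distance $O(1/n)$. If the exact means are used for every outcome of the pairs, then the outputs are independent, and each has density
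\[
\E_{a'}\frac{1+\rho(B_i(x)-B_i(a'))}2+\E_a\frac{1-\rho(B_i(a)-B_i(x))}2=1+\rho B_i(x)
\]
with respect to $\mu_0$. The three errors sum to $O(1/k)$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pr-upper}

After adjusting constants, we may use $2t$ samples. The first $t$ are read in every pass and produce a short list of candidates. The rest are used only in the last pass, to check the list. Put
\[
\lambda=20\ln(kt\ell),\qquad W=\lceil3\sqrt{\lambda t}\rceil,\qquad L=\lceil5W/\rho\rceil,\qquad \epsilon=\frac4{\ell t\rho\sqrt W}.
\]
Since $\tau\ge C\Lambda$, we have $W\le L\le t$ and $\sqrt{\lambda t}\le t\rho/3$.

\subsubsection{An array with small norm}

We first describe a real array $v=(v_{i,c})$, indexed by $i\in[k]$ and integers $|c|\le2W$, which is initially zero. Let $S_{i,j}=\sum_{j'\le j}f_i(x_{j'})-\lfloor j\rho\rfloor$. On reading $x_j$ in pass $r$, do the following for each $i$.
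\begin{enumerate}
\item Add $\epsilon f_i(x_j)$ to $v_{i,c}$ for every $|c|\le W$.
\item Shift the row $v_i$ by $(-1)^r(S_{i,j}-S_{i,j-1})$ positions. Delete the entries that leave $[-2W,2W]$, and fill the vacated positions with zeros.
\end{enumerate}
Both operations depend only on $(r,j,x_j)$.

Think of $v_i$ as the visible part of a sliding tape. A cell that begins pass $r$ at position $c$ receives an addition at sample $j$ exactly when $|c+(-1)^rS_{i,j-1}|\le W$. This requires $|c|\le W+2t$. The content of a cell is the sum of its additions since it last became visible.

Let $\mathcal E$ be the event that
\begin{equation}\label{eq:good}
\Big|\sum_{a<j\le b}\big(f_i(x_j)-\E f_i\big)h_j\Big|\le\sqrt{\lambda(b-a)}
\end{equation}
for all $i$ and $0\le a<b\le t$, and for each of the weight sequences $h_j=1$ and $h_j=\mathbf 1\{|c\pm S_{i,j-1}|\le W\}$ with $|c|\le W+2t$. Each $h_j$ is determined by the samples before $x_j$. By the Azuma--Hoeffding inequality and a union bound, $\mathcal E$ fails with probability at most $30kt^3e^{-\lambda/2}\le0.01$. Assume that $\mathcal E$ holds.

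\emph{The true candidate $i$.} Consecutive passes shift in opposite directions, so the total shift so far is always $-S_{i,j}$ or $S_{i,j}-S_{i,t}$ for some $j$. By \eqref{eq:good}, its absolute value is at most $\sqrt{\lambda t}+1\le W/2$. Hence no addition is ever deleted. At the end,
\[
\sum_cv_{i,c}=\epsilon(2W+1)\,\ell\sum_{j\le t}f_i(x_j)\ge\epsilon(2W+1)\,\ell t\rho/2 .
\]
By Cauchy--Schwarz, $\|v_i\|^2\ge4$. On the other hand, \eqref{eq:good} shows that each pass contributes at most $\frac32\epsilon t\rho$ to a cell in absolute value. So $\|v_i\|^2\le180$ at all times.

\emph{A false candidate $i$.} Over $L$ consecutive samples of one pass, the tape moves by at least $\rho L-1-\sqrt{\lambda t}>4W$. So a period during which a cell is visible meets at most two passes, and covers at most $L$ samples of each. By \eqref{eq:good}, every entry has absolute value at most $2\epsilon\sqrt{\lambda L}$. Hence at all times
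\[
\|v_i\|^2\le20W\epsilon^2\lambda L=O\Big(\frac{\lambda^{3/2}}{\ell^2\tau^{3/2}}\Big).
\]

Thus, on $\mathcal E$, after every step $\|v\|^2\le E_0:=C\big(1+k\lambda^{3/2}/(\ell^2\tau^{3/2})\big)$.

\subsubsection{Storing the array in few qubits}

We use the coherent-state encoding of \citet{AL14}. A \emph{mode} is a system with orthonormal basis $|0\rangle,|1\rangle,\dots$, whose label is called its occupation number. For real $z$, let
\[
|{\rm coh}(z)\rangle=e^{-z^2/2}\sum_{n\ge0}\frac{z^n}{\sqrt{n!}}|n\rangle .
\]
Represent $v$ by the product state $\bigotimes_{i,c}|{\rm coh}(v_{i,c})\rangle$. For each real $y$, the displacement unitary maps $|{\rm coh}(z)\rangle$ to $|{\rm coh}(z+y)\rangle$ for all real $z$. This implements additions. Shifts are implemented by discarding modes, relabeling the others, and introducing new modes in state $|0\rangle$. Measuring the occupation numbers gives independent Poisson variables with means $v_{i,c}^2$.

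Let $Q=\lceil6E_0+\lambda\rceil$. After each sample, measure whether the total occupation is at most $Q$, and reset all modes to $|0\rangle$ if it is not. Each step is then a channel on a space of dimension at most $(k(4W+1)+1)^Q$, which takes $O(Q\Lambda)$ qubits.

Fix data in $\mathcal E$. In the untruncated process, the total occupation is Poisson with mean at most $E_0$. It exceeds $Q$ with probability at most $(eE_0/Q)^Q\le2^{-Q}$. So one truncation moves the untruncated state by at most $2\cdot2^{-Q/2}$ in trace distance. Channels do not increase trace distance, so the final states of the two processes differ by at most $2t\ell\,2^{-Q/2}\le0.01$.

In the last pass, after sample $t$, measure all modes and list the indices $i$ that have an occupied mode. The list has at most $Q$ entries. On $\mathcal E$, it contains the true candidate with probability at least $1-e^{-4}-0.01$. For each listed $i$, keep a counter of $f_i$ over the remaining $t$ samples, and output the index with the largest count. By Hoeffding's inequality, with probability at least $0.99$ every count is within $\sqrt{\lambda t}\le t\rho/3$ of its mean. The algorithm therefore succeeds with probability above $2/3$. Its memory is
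\[
O(Q\Lambda)=O\Big(\Lambda^2+\frac{k\Lambda^{5/2}}{\ell^2\tau^{3/2}}\Big).\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{sec:pr-gauss}

For the upper bound, apply Theorem~\ref{thm:upper} with $f_I(x)=\prod_{a\in I}\operatorname{sgn}x_a$. Its mean is $\frac2\pi\arcsin\sigma$ for the correlated pair, and zero for every other pair.

For the lower bound we may assume $t\sigma^2\le d^{4/3}$, as the claim is otherwise immediate. Let $R=3\sqrt{\ln d}$, $u(x)=x\mathbf 1\{|x|\le R\}$ and $\rho=\sigma R^2$. This $\rho$ satisfies the assumption of Theorem~\ref{thm:lower}. Given a binary sample, replace each coordinate $y$ by an independent draw from the density $\varphi(x)(1+y\,u(x)/R)$. The uniform distribution becomes $N(0,I_d)$. For $I=\{a,b\}$, the distribution $\mu_{I,\rho}$ becomes one with likelihood ratio
\[
\tilde F=1+\sigma u(x_a)u(x_b)\ge1/2
\]
with respect to $N(0,I_d)$.

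By Mehler's formula, the likelihood ratio $F$ of $\eta_{I,\sigma}$ satisfies $\|F-1-\sigma x_ax_b\|_2^2=\sum_{p\ge2}\sigma^{2p}$, with norms taken under $N(0,I_d)$. Gaussian tail bounds give $\|x_ax_b-u(x_a)u(x_b)\|_2^2=O(d^{-2})$. Hence the squared Hellinger distance between the two distributions is at most
\[
2\|F-\tilde F\|_2^2=O(\sigma^4+\sigma^2/d^2)=O(\sigma^2/d^2).
\]
Over $t$ samples, the total variation distance is $O(\sqrt{t\sigma^2}/d)=O(d^{-1/3})$.

Put the randomness of this conversion in the common random string, so that it is the same in every pass. An algorithm for the Gaussian family then gives one for the binary family, with success probability $2/3-O(d^{-1/3})$. For large $d$, this meets the condition in Remark~\ref{rem:detect}. Theorem~\ref{thm:lower}, applied with $t\rho^2=81\,t\sigma^2\ln^2d$, gives the lower bound. \qed

\end{document}
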